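# MINIMUM-RATE SPECTRUM-BLIND SAMPLING OF ARBITRARY SPECTRA WITH LOGARITHMIC MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stable sampling of all bandlimited signals whose unknown spectrum has measure at most $f_L$ requires a rate of at least $2f_L$, provided this is below the Nyquist rate. Existing schemes approach this rate only after the complexity of the spectrum has been limited. We prove that, at every rate above $2f_L$, one fixed sampler is stable on *all* such signals, with arbitrary measurable spectra and a single stability constant. The sampler is real-linear and has memory $O(\log T)$ at time $T$. This order is optimal: with memory $o(\log T)$, the minimum rate is the Nyquist rate. Likewise, for signals with at most $n_b$ bands, memory $\Theta(\log n_b)$ is necessary and sufficient for a stability constant independent of $n_b$. If success is required only with high probability for each fixed signal, every rate above $f_L$ suffices. The construction is random, and we do not give a fast blind decoder.

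*Index Terms*— Spectrum-blind sampling, universal sampling, Landau rate, block-diagonal random matrices.

## 1. INTRODUCTION

Landau showed that stable sampling of signals with a known spectrum of measure $f_L$ requires rate $f_L$ [1]. If only the measure and a band limit $f_{\max}$ are known, the bound becomes $\min(2f_L,f_{\max})$ [2, 3]. This is called the *minimum rate* of spectrum-blind sampling. The bound refers only to the measure of the spectrum.

The constructions assume more. Multi-coset sampling [3, 4] and the modulated wideband converter [5] are designed for a given spectral resolution. Öçal, Li and Ramchandran [6] pose the problem for all finite unions of bands of total length $f_L$. They approach $2f_L$ with a sparse-graph-coded filter bank and a linear-time decoder, but the number of frequency slices is chosen after the signal, and each fixed sub-Nyquist bank annihilates some signal of the class. Lim and Franceschetti [7] also assume only the measure and obtain the rate $2f_L$ in an asymptotic sense. Their measurements act on a whole observation window and change with it, and the signal is fixed before the window grows. These results leave open whether *one* sub-Nyquist sampler can be stable on the whole class.

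There are reasons for doubt. Universal sets of sampling points exist for compact spectra, with constants that depend on the spectrum [8, 9], but Olevskii and Ulanovskii showed that universality fails for general spectra of small measure [8]. In dimension $N$ and at Fourier sparsity $k$, restricted isometry bounds ask for order $k\log^2k\log^2N$ block-diagonal measurements [10], or $k\log(2eN/k)\log(2k)$ random point samples [11]. At fixed occupancy $k/N$, both eventually exceed $N$.

We show that such a sampler exists at every rate above the minimum, and we determine the order of the memory it needs. As in [6], the sampling operator is sparse. Here it is sparse in time: each sample mixes logarithmically many consecutive Nyquist values, in the manner of the random demodulator [12] and the block-diagonal matrices of [10]. Any smaller order of memory forces the Nyquist rate. To our knowledge, no time-localized sub-Nyquist sampler, of any rate, was previously known to be uniformly stable on this class.

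### 1.1. Organization and Notation

Section 2 states the problem and the results. Section 3 proves achievability, Section 4 proves the converse, and Section 5 concludes.

We set $f_{\max}=1$. A finite-energy complex signal with spectrum in $[0,1)$ is identified isometrically with its Nyquist sequence $x\in\ell^2(\mathbb Z)$. Capital letters denote spectra: $X(f)=\sum_t x[t]e^{-2\pi \mathrm i ft}$. We write $|S|$ for Lebesgue measure, $P_S$ for the projection onto signals with spectrum in $S$, and $\langle\cdot,\cdot\rangle$ for the *real part* of the inner product. The letter $C$ denotes a constant that may change between lines.

## 2. MAIN IDEA AND FORMULATION

Let
$$\Sigma_\theta=\{x:\ |\{f:X(f)\neq0\}|\le\theta\}.$$
Following [6], $\mathrm{BandLimited}(f_L)\subset\Sigma_{f_L}$ consists of the signals whose spectrum lies in finitely many intervals, or *bands*, of total length at most $f_L$.

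### 2.1. Sampling Framework and Design Objective

A *sampler* is a nonzero bounded real-linear map $A$ from signals to square-summable sequences of real samples. Sample $i$ carries a time stamp $t_i\in\mathbb Z$. Two real samples count as one complex sample, so the *rate* is
$$f_s=\limsup_{T\to\infty}\frac{\#\{i:|t_i|\le T\}}{4T}.$$
The *memory on an interval* $J$ is the least $m$ such that, for $t\in J$, the value $x[t]$ affects only samples with $|t_i-t|\le m$. The *memory at time* $T$ is the memory on $[-T,T]$.

The sampler is *$\kappa$-stable* on a class if
$$\|A(x-x')\|\ge\kappa\|A\|\,\|x-x'\|$$
for all $x,x'$ in the class. It is *stable* if this holds for some $\kappa>0$.

### 2.2. The Obstruction Through an Example

The bank of [6] cuts the spectrum into $N$ slices and mixes them by a matrix with fewer than $N$ rows. Take a null vector $(c_k)$ of this matrix and a pulse $g$ with spectrum in $[0,f_L/N)$. The signal $g(t)\sum_kc_ke^{2\pi\mathrm ikt/N}$ lies in $\mathrm{BandLimited}(f_L)$, and all its samples vanish.

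The cause is repetition. The sampler misses the same waveform at many times, and repeating a waveform concentrates its spectrum. A sampler with memory $m$ has, in effect, only $e^{O(m)}$ different short waveforms that it can miss. To avoid repetition up to time $T$, it needs $m$ of order $\log T$. We will show that independent random blocks of this length suffice.

### 2.3. Sampling Architecture and Main Results

**Definition 1** (Block ensemble). *Let $0<r,\beta<1$. Partition $\mathbb Z$ into intervals, called blocks, whose lengths $L_j$ satisfy*
$$\sum_je^{-\beta L_j}\le\beta.\tag{1}$$
*Regard the restriction $x_j$ of $x$ to block $j$ as a vector in $\mathbb R^{2L_j}$. The sampler outputs $A_jx_j$ at the end of block $j$. The matrices $A_j$ have size $\lfloor2rL_j\rfloor\times2L_j$, and all their entries are independent, with law $\mathcal N(0,1/(2L_j))$.*

For example, index the blocks in order by $j\in\mathbb Z$ and take $L_j=\lceil\beta^{-1}\log(4(1+|j|)^2/\beta)\rceil$. This gives rate $r$ and memory $O(\log T)$ at time $T$.

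**Theorem 1.** *Let $0<\theta<r<1$. There is $\kappa=\kappa(\theta,r)>0$ with the following property. For each $\nu>0$ there is $\beta>0$ such that, for every partition satisfying (1) and every fixed signal $x_*$, with probability at least $1-\nu$ we have $\|A\|\le3$ and*
$$\|A(x-x_*)\|\ge\kappa\|x-x_*\|\qquad\text{for all }x\in\Sigma_\theta.\tag{2}$$

Three choices of $\theta$ and $x_*$ give three sampling theorems for arbitrary measurable spectra.

- **Blind, for all signals, at any rate above $2f_L$.** Take $\theta=2f_L$ and $x_*=0$. Differences of signals in $\Sigma_{f_L}$ lie in $\Sigma_\theta$, so $A$ is stable on $\Sigma_{f_L}$.
- **Universal, at any rate above $f_L$.** Take $\theta=f_L$ and $x_*=0$. The samples form a frame for the range of every $P_S$ with $|S|\le f_L$, with common frame bounds.
- **Blind, for each signal, at any rate above $f_L$.** Take $\theta=f_L$ and let $x_*$ be the input. This is the probabilistic setting of [6].

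In both blind cases, suppose that $b=Ax_*+e$ is observed. By the triangle inequality, every $\hat x\in\Sigma_{f_L}$ satisfies
$$\|\hat x-x_*\|\le C_\kappa\big(\|A\hat x-b\|+\|e\|+\operatorname{dist}(x_*,\Sigma_{f_L})\big).$$
The infimum of $\|A\hat x-b\|$ is at most $\|e\|+3\operatorname{dist}(x_*,\Sigma_{f_L})$. Least squares over $\Sigma_{f_L}$ is therefore robust to noise and to model error.

**Theorem 2.** *For $f_L,r,\kappa\in(0,1)$ there are $c,T_0>0$ such that the following holds. Let $J$ be an interval of $T\ge T_0$ integers. Suppose a sampler stamps at most $2rT$ real samples in $J$ and is $\kappa$-stable on the signals in $\mathrm{BandLimited}(f_L)$ with at most $T$ bands. Then its memory on $J$ is at least $c\log T$.*

**Corollary 1** (Minimum rate). *Let $0<f_L<1/2$. Consider the samplers that are stable on $\mathrm{BandLimited}(f_L)$ and have memory at most $m(T)$ at all large times $T$. The infimum of their rates is*
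$$\begin{cases}1&\text{if }m(T)=o(\log T),\\ 2f_L&\text{if }m(T)/\log T\to\infty\text{ and }m(T)=o(T).\end{cases}$$
*The same holds for $\Sigma_{f_L}$.*

**Corollary 2** (Finitely many bands). *Let $0<2f_L<r<1$. There are $\kappa,C>0$ such that, for every $n_b\ge2$, some periodic sampler of rate at most $r$ and memory at most $C\log n_b$ is $\kappa$-stable on the signals in $\mathrm{BandLimited}(f_L)$ with at most $n_b$ bands. Conversely, for fixed $\kappa$, every sampler of rate at most $r$ that is $\kappa$-stable on this class has memory $\Omega(\log n_b)$.*

## 3. ANALYSIS OF THE BLOCK ENSEMBLE

Fix $\theta<r$ and put $\varepsilon=(r-\theta)/4$. Throughout this section, $o(1)$ refers to $\beta\to0$, uniformly in the partition and in $x_*$. By (1), $L_j\ge\beta^{-1}\log(1/\beta)$. For a set $E$ of blocks, let $\mu(E)=\sum_{j\in E}L_j$. For a vector, $\mu$ is the total length of its nonzero blocks.

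We use two standard Gaussian facts [13].

- An $\omega$-Lipschitz function of standard Gaussians exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/(2\omega^2)}$. This includes the supremum of a bounded Gaussian process with variances at most $\omega^2$.
- The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$.

By (1), events of probability $Ce^{-cL_j}$ can be excluded for all $j$ at total cost $o(1)$. In particular, with probability $1-o(1)$ the singular values of all $A_j$ lie in $[c_0,3]$, where $c_0=c_0(r)\in(0,1)$.

The main work is to keep the kernel of $A$ away from the signal class.

**Proposition 1.** *There is $\eta=\eta(\theta,r)\in(0,1)$ such that, for each fixed $x_*$, with probability $1-o(1)$ no $y\in\ker A$ satisfies*
$$1\le\|y\|\le2,\qquad\operatorname{dist}(y+x_*,\Sigma_\theta)\le\eta.\tag{3}$$

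A single covering argument cannot handle all such $y$, because their energy may be spread over arbitrarily many amplitude scales. We proceed in stages. Section 3.1 shows that the large blocks of $y$ have a short description compared with the number of smaller blocks. Sections 3.2 and 3.3 provide the estimates that would rule out $y$ if an oracle revealed most of the spectral support. Section 3.4 uses the large blocks in place of the oracle.

### 3.1. Amplitude Profile of a Kernel Vector

Let $y$ have blocks $y_j\in\mathbb R^{d_j}$ with $d_j\le2L_j$. Put $w_j=\|y_j\|/\sqrt{L_j}$ and
$$D(y)=\sum_jL_j\min(w_j^2,1),\qquad\Lambda(y)=\sum_jL_j\log(1+w_j^2).$$
These act as an effective dimension and a description length. Both increase with each $w_j$, and multiplying $y$ by $c\ge1$ multiplies them by at most $c^2$. Concavity of the logarithm gives
$$\mu\{j:w_j>Q\}\le D(y/Q)\le\frac{\Lambda(y)}{\log(1+Q^2)}.\tag{4}$$

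Define $q(y)$ by deleting the blocks with $w_j\le1$ and rounding all remaining real coordinates toward zero to multiples of $1/\sqrt2$. We call finitely supported vectors with such coordinates *lattice vectors*. Blockwise comparison gives
$$\|y-q(y)\|^2\le D(y),\qquad\mu(q(y))\le D(y),\qquad0\le\Lambda(y)-\Lambda(q(y))\le2D(y).\tag{5}$$

By comparing volumes, block $j$ has at most $2^{id_j/2}e^{CL_j}$ lattice points with $2^i\le1+w_j^2<2^{i+1}$. Hence, for an absolute constant $C_0$,
$$\sum_{\text{lattice }z\ne0}\exp\Big(-\sum_j\big(\tfrac{d_j}2+1\big)\log(1+w_j(z)^2)-C_0\mu(z)\Big)\le\prod_j(1+e^{-L_j})-1\le2\beta.\tag{6}$$

The next lemma treats all spectral sets at once.

**Lemma 1.** *Let $y$ have finitely many nonzero entries, which are independent circular complex Gaussians with variances $\sigma_t^2$. For every fixed measurable function $\psi$ and all $s,\alpha>0$,*
$$\Pr\big(|\{f:|Y(f)+\psi(f)|^2\le s\}|\ge\alpha\big)\le e^s\prod_t(1+\sigma_t^2)^{-\alpha}.$$

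*Proof.* Let $F$ be the random set in the statement. Let $\mathsf P$ be the compression of $P_F$ to the support of $y$, let $\mathsf S=\operatorname{diag}(\sigma_t)$, and let $\Gamma(f,f')=\mathbb E\,Y(f)\overline{Y(f')}$. The Fredholm expansion, here a finite sum, reads
$$\det(I+\mathsf{SPS})=\sum_{k\ge0}\frac1{k!}\int_{F^k}\det[\Gamma(f_a,f_b)]_{a,b\le k}\,df_1\cdots df_k.$$
When $\det[\Gamma(f_a,f_b)]>0$, the density of $(Y(f_a))_{a\le k}$ is at most $\pi^{-k}/\det[\Gamma(f_a,f_b)]$. Thus
$$\Pr(f_1,\dots,f_k\in F)\,\det[\Gamma(f_a,f_b)]\le s^k,$$
and so $\mathbb E\det(I+\mathsf{SPS})\le e^s$.

Next, every matrix $0\preceq\mathsf P\preceq I$ satisfies
$$\log\det(I+\mathsf{SPS})\ge\sum_t\mathsf P_{tt}\log(1+\sigma_t^2).$$
By concavity it suffices to check this for a projection $\mathsf P=VV^*$ with $V^*V=I$. By Cauchy–Binet, the determinant then equals
$$\det\big(V^*(I+\mathsf S^2)V\big)=\sum_J|\det V_J|^2\prod_{t\in J}(1+\sigma_t^2).$$
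The weights $|\det V_J|^2$ form a probability distribution under which $t\in J$ has probability $\mathsf P_{tt}$. Jensen's inequality gives the claim.

In our case $\mathsf P_{tt}=|F|$, and Markov's inequality finishes the proof. ∎

**Lemma 2.** *There is $K=K(\theta,r)\ge1$ such that, for each fixed $\eta\in(0,1)$ and $x_*$, the following holds with probability $1-o(1)$. If $y\in\ker A$ satisfies (3), $\lambda\in2^{\mathbb Z}$ and $\lambda\sqrt{D(y/\lambda)}\ge\eta$, then*
$$\Lambda(y/\lambda)\le K\,D(y/\lambda).$$

*Proof.* By rotation invariance, we may realize $\ker A_j$ as the range of a $2L_j\times d_j$ matrix $B_j$ with independent $\mathcal N(0,1/(2L_j))$ entries, where $d_j=2L_j-\lfloor2rL_j\rfloor$. After decreasing $c_0(r)$, we may assume that all $B_j$ have singular values in $[c_0,3]$. Write $B=\bigoplus B_j$.

If $D(y/\lambda)<1$, no block of $y/\lambda$ has $w_j>1$, and so $\Lambda\le D$. Otherwise let $n=\lceil D(y/\lambda)\rceil\le2D(y/\lambda)$. Then
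$$\eta\le\lambda\sqrt n\le3,\tag{7}$$
which leaves at most $J_\eta=1+\log_2(3/\eta)$ values of $\lambda$ for each $n$.

Write $y/\lambda=Bz$, and put $z_0=q(z)$ and $y_0=Bz_0$. We have $D(z)\le n/c_0^2$. By (3) and (5), $y_0+x_*/\lambda$ is at distance less than $4\sqrt n/c_0$ from $\Sigma_\theta$. With $s_n=16n/(c_0^2\varepsilon)$, Chebyshev's inequality gives
$$|\{f:|Y_0+X_*/\lambda|^2\le s_n\}|\ge1-\theta-\varepsilon.$$
For a fixed triple $(n,\lambda,z_0)$, Lemma 1 bounds the probability of this event by $\exp(s_n-(1-\theta-\varepsilon)\Lambda(z_0))$.

Sum this bound over the triples that satisfy (7) and
$$\varepsilon\Lambda(z_0)\ge s_n+n+C_0\mu(z_0).$$
For small $\beta$ we have $d_j/2+1\le(1-\theta-2\varepsilon)L_j$. So by (6) the sum is at most $2\beta J_\eta\sum_{n\ge1}e^{-n}=o(1)$.

Outside these events, $\varepsilon\Lambda(z_0)<s_n+n+C_0n/c_0^2$. Finally, $\Lambda(y/\lambda)\le9\Lambda(z)\le9\Lambda(z_0)+18D(z)$. This is at most a constant times $n$, and the constant does not involve $\eta$. ∎

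### 3.2. Reduction to One Random Vector per Block

Let $h_j$ be independent signals, with $h_j$ supported on block $j$ and having independent $\mathcal N(0,1/(2L_j))$ real coordinates. With probability $1-o(1)$, all $\|h_j\|\le2$. For a real sequence $a$ and a nonzero signal $v$, put
$$h(a)=\sum_ja_jh_j,\qquad a(v)=\big(\|v_j\|/\|v\|\big)_j.$$

The first lemma uses the block form of Gordon's comparison, which also appears in [14, 15].

**Lemma 3.** *Fix $\xi>0$, and let $\mathcal V$ be a deterministic set of nonzero signals. Suppose that, with probability $1-o(1)$, $\langle h(a(v)),v\rangle\le(\sqrt r-\xi)\|v\|$ for all $v\in\mathcal V$. Then $\mathcal V\cap\ker A=\emptyset$ with probability $1-o(1)$.*

*Proof.* Normalize $\|v\|=1$. Take further independent vectors $g_j\in\mathbb R^{\lfloor2rL_j\rfloor}$ and scalars $g_j'$, with $\mathcal N(0,1/(2L_j))$ entries. For $\|z\|\le1$ set
$$\mathcal X_{vz}=\sum_j\big(\langle A_jv_j,z_j\rangle+g_j'\|v_j\|\|z_j\|\big),\qquad
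\mathcal Y_{vz}=\sum_j\big(\|v_j\|\langle g_j,z_j\rangle-\|z_j\|\langle h_j,v_j\rangle\big).$$
The difference $\mathbb E\mathcal X_{vz}\mathcal X_{v'z'}-\mathbb E\mathcal Y_{vz}\mathcal Y_{v'z'}$ equals
$$\sum_j\frac{(\|v_j\|\|v_j'\|-\langle v_j,v_j'\rangle)(\|z_j\|\|z_j'\|-\langle z_j,z_j'\rangle)}{2L_j}.$$
It is nonnegative, and it vanishes when $v=v'$. Under these conditions, Gordon's inequality [16] states for finite index sets that
$$\Pr(\forall v\,\exists z:\mathcal X_{vz}\ge t)\ge\Pr(\forall v\,\exists z:\mathcal Y_{vz}\ge t).$$
It extends to countable dense sets by monotone limits, first in $z$ and then in $v$.

With probability $1-o(1)$, all $\|g_j\|\ge\sqrt r-\xi/8$ and all $|g_j'|\le\xi/4$. The choice $z_j=\|v_j\|g_j/\|g_j\|$ then gives $\mathcal Y_{vz}\ge7\xi/8$, while $\mathcal X_{vz}\le\|Av\|+\xi/4$ for every $z$. Taking $t=3\xi/4$ yields $\|Av\|\ge\xi/2$ on $\mathcal V$. ∎

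The second lemma says that $h(a)$ retains two typical Gaussian properties for all $a$ simultaneously. Its proof orders the coefficients by size, a device familiar from Bourgain's work on $\Lambda(p)$ sets [17]. Call a set of sequences *solid* if it is closed under decreasing the absolute values of entries.

**Lemma 4.** *Let $\mathcal A$ be a solid subset of the unit ball of real $\ell^2$. Each conclusion below holds with probability $1-o(1)$, and the $o(1)$ terms depend only on $\beta$.*

*(a) Let $\Pi$ be an orthogonal projection with $\mathbb E\|\Pi h(a)\|^2\le\ell$ on $\mathcal A$. Then $\|\Pi h(a)\|\le\sqrt\ell+o(1)$ for all $a\in\mathcal A$.*

*(b) Let $0<\delta<1$ and let $Z$ be a complex-linear contraction. Suppose that, for each finitely supported $a\in\mathcal A$, the spectrum of $Zh(a)$ has variance at most $\sigma^2$ almost everywhere. Then*
$$\|P_SZh(a)\|\le\sigma\sqrt{2\delta\log(e/\delta)}+o(1)\qquad\text{for all }a\in\mathcal A,\ |S|\le\delta.$$

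*Proof.* Let $\mathcal G$ consist of the finitely supported $b\in\mathcal A$ with $b_j\in e^{-\beta L_j}\mathbb Z$. By (1), every $a\in\mathcal A$ is within $2\beta$ of $\mathcal G$. Since we may discard the event that some $\|h_j\|>2$, it suffices to treat $\mathcal G$. Also by (1),
$$\sum_{0\ne b\in\mathcal G}e^{-2\beta\mu(b)}\le\prod_j(1+2e^{-\beta L_j})-1=o(1).\tag{8}$$

Let $(\Phi_b)_{b\in\mathcal G}$ be real functions of a signal, with 2-Lipschitz gradients and $\nabla\Phi_0(0)=0$. Assume the martingale property
$$\Phi_b(v)=\mathbb E\,\Phi_{b+b'}(v+h(b'))\tag{9}$$
whenever $b,b'$ have disjoint supports and $b+b'\in\mathcal G$. We first prove that, with probability $1-o(1)$,
$$|\Phi_b(h(b))-\Phi_0(0)|\le C\sqrt\beta\qquad\text{for all }b\in\mathcal G.\tag{10}$$

*Levels.* Give $j\in\operatorname{supp}b$ the level $s(j)=s\ge0$ for which $2^{-s-1}<b_j^2/L_j\le2^{-s}$. Since $|b_j|\ge e^{-\beta L_j}$ and $\log L_j\le2\beta L_j$,
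$$s(j)\le C\beta L_j.\tag{11}$$

Fix $b\neq0$ with highest level $s$. Write $b=b^-+b^+$, where $b^+$ is the part at level $s$. Put $\alpha=\|b^+\|$, $H=2\beta\mu(b)\ge1$ and $F=h(b^-)$. Define
$$\psi(v)=\Phi_b(F+v)-\Phi_{b^-}(F)-\langle\nabla\Phi_{b^-}(F),v\rangle,$$
$$\rho(b)=\psi(h(b^+)),\qquad d(b)=\nabla\psi(h(b^+))=\nabla\Phi_b(h(b))-\nabla\Phi_{b^-}(h(b^-)).$$
By (9), $\rho(b)$ has mean zero given $F$. Differentiating (9) gives $\|\nabla\psi(v)\|\le2(\|v\|+\alpha)$. In particular, $\|d(b)\|\le6\alpha$ when all $\|h_j\|\le2$.

*The remainder.* Compose $\psi$ with the projection onto the ball of radius $2\alpha$. This leaves $\rho(b)$ unchanged when all $\|h_j\|\le2$. It changes the conditional mean by at most
$$2\,\mathbb E(\|h(b^+)\|^2-4\alpha^2)_+\le2\alpha^2\sup_j\mathbb E(\|h_j\|^2-4)_+\le C\beta\alpha^2.$$
The composition is $6\alpha2^{-s/2}$-Lipschitz in the underlying standard Gaussians. So, outside an event of probability $2e^{-H}$,
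$$|\rho(b)|\le C\alpha\big(\sqrt{2^{-s}H}+\beta\alpha\big).\tag{12}$$

*The gradient increment.* Condition on the $h_j$ with $j\in\operatorname{supp}b$. This fixes $d=d(b)$. For the other $j$, write $\langle h_j,d_j\rangle=\|d_j\|G_j/\sqrt{2L_j}$ with independent standard Gaussians $G_j$. Let $J$ be the $\lceil H\rceil$ such indices with the largest $\|d_j\|$. The remaining indices have $\|d_j\|\le\|d\|/\sqrt H$. Except with probability $2e^{-H}$,
$$\sum_{j\in J}G_j^2\le CH,\qquad\sum_{j\notin J\cup\operatorname{supp}b}\|d_j\|^2G_j^2\le C\|d\|^2.$$
By Cauchy–Schwarz, every $a$ supported outside $\operatorname{supp}b$ with $a_j^2/L_j\le2^{-s}$ then satisfies
$$|\langle d,h(a)\rangle|\le C\|d\|\Big(\sqrt{2^{-s}H}+\big(\textstyle\sum_ja_j^2/L_j\big)^{1/2}\Big).\tag{13}$$
By (8), the bounds (12) and (13) hold for all nonzero $b\in\mathcal G$ with probability $1-o(1)$.

*Summation.* Given $b$, let $\alpha_s$ be the norm of its level $s$, and let $b^{\le s}$ and $b^{>s}$ be its restrictions to the indicated levels. Telescoping over the nonempty levels gives
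$$\Phi_b(h(b))-\Phi_0(0)=\sum_s\rho(b^{\le s})+\sum_s\langle d(b^{\le s}),h(b^{>s})\rangle.$$
Put $H_s=2\beta\mu(b^{\le s})$. Then $2^{-s}H_s\le4\beta\sum_{t\le s}2^{t-s}\alpha_t^2$, so $\sum_s2^{-s}H_s\le8\beta$. By (11),
$$\sum_s\sum_{j:s(j)>s}b_j^2/L_j\le\sum_js(j)b_j^2/L_j\le C\beta.$$
Since $\sum_s\alpha_s^2\le1$, Cauchy–Schwarz now proves (10).

*Part (a).* Apply (10) to $\Phi_b(v)=\|\Pi v\|^2-\mathbb E\|\Pi h(b)\|^2$.

*Part (b).* Let $\varphi(z)=(|z|-\sigma\sqrt{\log(1/\delta)})_+^2$ on $\mathbb C$. This is the squared distance to a disc, so it is convex with a 2-Lipschitz gradient. The spectrum of $Zh(b)$ at $f$ is a circular Gaussian whose variance $\sigma_b^2(f)\le\sigma^2$ is additive over disjoint supports. With $G$ a standard circular Gaussian, set
$$\Phi_b(v)=\int_0^1\mathbb E\,\varphi\Big(\widehat{Zv}(f)+\sqrt{\sigma^2-\sigma_b^2(f)}\,G\Big)df.$$
This family satisfies the hypotheses of (10). Moreover,
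$$\Phi_0(0)\le\sigma^2\,\mathbb E(|G|^2-\log(1/\delta))_+=\sigma^2\delta.$$
Jensen's inequality and (10) give $\int\varphi(\widehat{Zh(b)})\le\sigma^2\delta+C\sqrt\beta$. Therefore
$$\|P_SZh(b)\|\le\sigma\sqrt{\delta\log(1/\delta)}+\sigma\sqrt\delta+C\beta^{1/4},$$
which implies (b). ∎

### 3.3. Reweighting When an Oracle Gives the Spectrum

Multiplying each block by a scalar preserves $\ker A$. We use this freedom to suppress the large blocks of a kernel vector. The following is a block version of the leverage-score reweighting of Cohen et al. [18], with a floor on the weights.

Let $P=P_S$ and $\gamma=(1-\varepsilon)^{p/2}$ for an integer $p\ge1$. A *weighting* $W$ multiplies block $j$ by some $W_j\in\{(1-\varepsilon)^{i/2}:0\le i\le p\}$, where $F=\{j:W_j<1\}$ is finite. Let $\Pi$ be the orthogonal projection onto the range of $WP$, and put $\ell_j=\mathbb E\|\Pi h_j\|^2$.

**Lemma 5.** *(a) For every finite set $E$ of blocks there is a weighting with $W_j=\gamma$ on $E$, with $\mu(F)\le2\mu(E)/\varepsilon$, and with $\ell_j\le|S|+2\varepsilon$ whenever $W_j>\gamma$.*

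*(b) Suppose $\mu(F)\le n$. Let $a$ be finitely supported, with $\|a\|\le1$ and $a_j^2/L_j\le4M^2/n$. Then the spectrum of $W(I-\Pi)h(a)$ has variance at most $(1+2M/\gamma)^2$ almost everywhere.*

*Proof.* (a) Let $U$ be the inclusion of the range of $P$ into $\ell^2$, and let $G=U^*W^2U\preceq I$. Writing $1_j$ for restriction to block $j$,
$$L_j\ell_j=W_j^2\operatorname{tr}(G^{-1}U^*1_jU).$$
So multiplying one $W_j^2$ by $1-\varepsilon$ lowers $\ell_j$ by at most $\varepsilon$ and lowers no other $\ell_i$.

Put $G_1=U^*1_FU$ and $G_2=U^*W^21_FU$, so that $G=I-G_1+G_2$. The operators $G_1$ and $G_2$ have the same finite-dimensional range. Taking traces on that range,
$$\sum_{j\in F}L_j\ell_j=\operatorname{tr}(G^{-1}G_2)=\operatorname{tr}\big(I-G^{-1}(I-G_1)\big)\le\operatorname{tr}G_1=|S|\mu(F).\tag{14}$$

Start with $W_j=\gamma$ on $E$ and $W_j=1$ elsewhere. While some block has $W_j>\gamma$ and $\ell_j>|S|+2\varepsilon$, multiply its $W_j^2$ by $1-\varepsilon$. At every stage, the blocks in $F\setminus E$ have $\ell_j\ge|S|+\varepsilon$. By (14), $\varepsilon\mu(F\setminus E)\le|S|\mu(E)$. This gives the bound on $\mu(F)$. The process stops because each block is changed at most $p$ times.

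(b) The identities $PW(I-\Pi)=0$ and $(I-P)W^{-1}\Pi=0$ give
$$W(I-\Pi)=(I-P)(I+\Delta),\qquad\Delta=(W-I)(I-\Pi)+(W^{-1}-I)\Pi.$$
Here $\|\Delta\|\le1/\gamma$, and the range of $\Delta$ is supported on at most $n$ instants. Thus $v\mapsto\widehat{\Delta v}(f)$ has norm at most $\sqrt n/\gamma$, and its standard deviation at $v=h(a)$ is at most $2M/\gamma$. The spectrum of $h(a)$ has variance $\|a\|^2\le1$, and $I-P$ multiplies spectra by an indicator. ∎

### 3.4. Removing the Oracle

*Proof of Proposition 1.* Take $K$ from Lemma 2 and choose the following constants in order. They depend only on $\theta$ and $r$.

1. $\xi=(\sqrt r-\sqrt{\theta+3\varepsilon})/5$.
2. $M\ge1$ with $K/\log(1+M^2)\le\varepsilon/8$, and $\chi=\xi^2/(16M^2)$.
3. A power of two $Q\ge2M$ with $(2+C_0)K^2/\log(1+Q^2)\le\chi$.
4. $\gamma=(1-\varepsilon)^{p/2}\le\xi/(8Q)$, and $\sigma=1+2M/\gamma$.
5. $\delta\le\min(\varepsilon/4,\xi/8)$ with $12Q\sigma\sqrt{\delta\log(e/\delta)}\le\xi$.
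6. $R=Q/\sqrt\delta$, $\zeta=\delta/(8R)$, and $\eta=\zeta^{\lceil1/\delta\rceil}$.

Assume the conclusion of Lemma 2. Suppose that $y\in\ker A$ satisfies (3), and put $x=y+x_*$. Steps 1–3 produce from $y$ a kernel vector of a special form. Steps 4 and 5 show that, with high probability, no kernel vector has that form.

**Step 1: choose a scale.** The intervals $(\delta s,8Rs]$ for $s=\zeta,\zeta^2,\dots,\eta$ are disjoint. For one such $s$, therefore,
$$|\{f:\delta s<|X(f)|\le8Rs\}|\le\delta.$$
The function $\tau(\lambda)=\lambda\sqrt{D(y/\lambda)}$ is nondecreasing from $0$ to $\|y\|$, and $\tau(2\lambda)\le2\tau(\lambda)$. Choose $\lambda\in2^{\mathbb Z}$ with $s\le\tau(\lambda)\le2s$, and let $n=\lceil D(y/\lambda)\rceil$.

Since $\tau(\lambda)<\|y\|$, some block has $w_j>\lambda$. Hence $n\ge1/\beta$ and $s\le\lambda\sqrt n\le4s$, so (7) holds. Lemma 2 applies at both $\lambda$ and $Q\lambda$.

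Now divide $y$ and $x$ by $\lambda$, keeping their names. We obtain
$$n/2\le D(y)\le n,\qquad\operatorname{dist}(x,\Sigma_\theta)\le\sqrt n,\qquad|\{\delta\sqrt n<|X|\le2R\sqrt n\}|\le\delta.\tag{15}$$
Lemma 2 and (4) give
$$\Lambda(y)\le Kn,\qquad2\Lambda(y/Q)+C_0D(y/Q)\le\chi n.\tag{16}$$

**Step 2: estimate the spectrum from the large blocks.** Put $y_0=Q\,q(y/Q)$ and $x_0=y_0+x_*/\lambda$. By (5), $\|x-x_0\|=\|y-y_0\|\le Q\sqrt n$. Define
$$S_0=\{|X_0|>R\sqrt n\},\qquad P=P_{S_0},\qquad k=(I-P)x_0.$$
Since $\operatorname{dist}(x_0,\Sigma_\theta)<2Q\sqrt n$, Chebyshev's inequality gives $|S_0|\le\theta+4\delta\le\theta+\varepsilon$.

Let $S_1=\{|X|>\delta\sqrt n\}\setminus S_0$. On $S_1$, either $|X|\le2R\sqrt n$ or $|X-X_0|>R\sqrt n$. By (15) and Chebyshev's inequality, $|S_1|\le2\delta$. The signal $u=P_{S_1}x$ satisfies
$$\|u\|\le Q\sqrt n+R\sqrt{2\delta n}\le3Q\sqrt n.$$
Outside $S_0\cup S_1$ we have $|X|\le\delta\sqrt n$. Hence
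$$(I-P)(y-y_0)=u-k+e,\qquad\|e\|\le\delta\sqrt n,\tag{17}$$
and in particular $\|k\|\le5Q\sqrt n$.

**Step 3: suppress the large blocks.** Let $E=\{j:w_j(y)>M\}$. By (4) and (16), $\mu(E)\le\varepsilon n/8$. Lemma 5(a), applied to $S_0$ and $E$, gives a weighting with
$$\mu(F)\le n/4,\qquad\ell_j\le\theta+3\varepsilon\ \text{ whenever }W_j>\gamma.\tag{18}$$
Set $v_j=W_jy_j$ if $W_j>\gamma$, and $v_j=0$ otherwise. Then $v\in\ker A$ and $\|v\|^2\ge D(y)-\mu(F)\ge n/4$.

The vector $y_0$ is supported on $E$. So $v$ differs from $W(y-y_0)$ only where $W_j=\gamma$, and by at most $\gamma Q\sqrt n$ in norm. Together with (17), this gives two properties:

- **(V1)** $v_j=0$ where $W_j=\gamma$, all $\|v_j\|\le M\sqrt{L_j}$, and $\|v\|\ge\sqrt n/2$.
- **(V2)** $v\in\operatorname{range}(WP)+W(u-k)+e'$ for some $u\in\Sigma_{2\delta}$ with $\|u\|\le3Q\sqrt n$ and some $e'$ with $\|e'\|\le\xi\sqrt n/4$.

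**Step 4: count the descriptions.** The tuple $(n,\lambda,y_0,W)$ determines $P$, $k$ and $\Pi$. Call such a tuple a *label* if:

- $n\ge1/\beta$ is an integer and $\lambda\in2^{\mathbb Z}$ satisfies (7);
- $y_0/Q$ is a lattice vector with $2\Lambda(y_0/Q)+C_0\mu(y_0)\le\chi n$;
- $\|k\|\le5Q\sqrt n$ and (18) holds.

By (5) and (16), Steps 1–3 produce a label. The set of labels does not depend on $A$.

Fix $n$. By (6) with $d_j=2L_j$, there are at most $2e^{\chi n}$ choices of $y_0$. For small $\beta$, the number of weightings is at most
$$e^{\beta n}\prod_j(1+pe^{-\beta L_j})\le2e^{\chi n}.$$
So there are at most $4J_\eta e^{2\chi n}$ labels with this $n$.

**Step 5: exclude every label.** Fix a label, and let $\Xi$ be the supremum of $\langle h(a(v)),v\rangle/\|v\|$ over all $v$ satisfying (V1) and (V2). The sequences $a(v)$ lie in the solid set
$$\mathcal A=\{a:\ \|a\|\le1,\ \ a_j^2/L_j\le4M^2/n,\ \ a_j=0\text{ if }W_j=\gamma\}.$$
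With $g=h(a(v))$ and $Z=W(I-\Pi)$, property (V2) gives
$$\langle g,v\rangle=\langle\Pi g,v\rangle+\langle Zg,u\rangle-\langle g,Z^*k\rangle+\langle(I-\Pi)g,e'\rangle.$$
Divide by $\|v\|\ge\sqrt n/2$. With probability $1-o(1)$, the four terms obey the following bounds for all $v$.

- The first is at most $\sqrt{\theta+3\varepsilon}+o(1)$, by (18) and Lemma 4(a).
- The second is at most $12Q\sigma\sqrt{\delta\log(e/\delta)}+o(1)\le\xi+o(1)$, by Lemmas 5(b) and 4(b).
- The third is $o(1)$, because $\mathbb E\sup_{\|a\|\le1}\langle h(a),Z^*k\rangle^2\le\beta\|k\|^2$.
- The fourth is at most $\xi$, because $\|g\|\le2$.

These estimates are uniform over labels. For small $\beta$, the median of $\Xi$ is therefore at most $\sqrt r-2\xi$.

By (V1), the Gaussian process defining $\Xi$ has variances at most $2M^2/n$. Thus
$$\Pr(\Xi>\sqrt r-\xi)\le e^{-\xi^2n/(4M^2)}=e^{-4\chi n}.$$
The sum over all labels is at most $4J_\eta\sum_{n\ge1/\beta}e^{-2\chi n}=o(1)$. By Lemma 3, with probability $1-o(1)$ no kernel vector satisfies (V1) and (V2) for any label. On this event, Step 3 shows that $y$ cannot exist. ∎

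*Proof of Theorem 1.* Put $\theta'=(\theta+r)/2$ and $\delta'=(\theta'-\theta)/2$, and take $\eta=\eta(\theta',r)$. Call $i\in\mathbb Z$ *exceptional* if
$$|\{f:\ \eta/2<2^{-i}|X_*(f)|\le3/\sqrt{\delta'}\}|>\delta'.$$
Each frequency belongs to a bounded number of these sets. So the number of exceptional $i$ is bounded in terms of $\theta$ and $r$. With probability $1-o(1)$, the conclusion of Proposition 1 for $\theta'$ holds for the signal $0$ and for all $2^{-i}x_*$ with $i$ exceptional. We claim that then
$$\operatorname{dist}(y+x_*,\Sigma_\theta)\ge\eta\|y\|/4\qquad\text{for all }y\in\ker A.\tag{19}$$

Suppose this fails for some $y$ with $2^i\le\|y\|<2^{i+1}$. After dividing $y$ and $x_*$ by $2^i$, there is $x\in\Sigma_\theta$ with $\|y+x_*-x\|<\eta/2$. This has already been excluded if $i$ is exceptional.

Otherwise let $S=\{X\ne0\}\cup\{|X_*|>\eta/2\}$. On $\{X=0\}$, the function $X_*$ has $L^2$ norm at most $3$, so it exceeds $3/\sqrt{\delta'}$ there on a set of measure at most $\delta'$. Hence $|S|\le\theta+2\delta'=\theta'$. Also $\|y-P_Sy\|\le\eta$. This contradicts Proposition 1 for the signal $0$, and proves (19).

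Finally, for $x\in\Sigma_\theta$, let $y$ be the orthogonal projection of $x-x_*$ onto $\ker A$, and let $d=\|x-x_*-y\|$. By (19), $\|x-x_*\|\le5d/\eta$. Since $\|A(x-x_*)\|\ge c_0d$, inequality (2) holds with $\kappa=c_0\eta/5$. ∎

### 3.5. Periodic Implementation

We prove the first half of Corollary 2. Fix $\theta\in(2f_L,r)$, and take $\kappa\le1$ and $\beta$ from Theorem 1 with $\nu=1/3$. For an integer $J$ chosen below, let $L=\lceil\beta^{-1}\log(4J/\beta)\rceil$. Draw matrices for $2J$ consecutive blocks of length $L$, and repeat them periodically.

Consider the windows $[kJL,(k+2)JL)$ for $k\in\mathbb Z$. Up to a period there are two of them. Each contains independent matrices and can be completed to a sampler as in Definition 1. So, with positive probability, $\|A\|\le3$ and every $v$ supported in a window satisfies
$$\kappa\|v\|\le\|Av\|+4\operatorname{dist}(v,\Sigma_\theta).\tag{20}$$

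Let $\phi_k(t)=\sin(\pi(t-kJL)/(2JL))$ on window $k$, and zero elsewhere. The map $t\mapsto(\phi_k(t))_k$ takes values in the unit sphere and is $2/(JL)$-Lipschitz. It varies by at most $2/J$ on a block, so
$$\Big(\sum_k\|A\phi_kx\|^2\Big)^{1/2}\le\|Ax\|+6\|x\|/J.$$

Let $x$ be a difference of two signals of the class. It has at most $2n_b$ bands of total length at most $2f_L$. Convolve the indicator of a neighborhood of these bands with a smooth bump of width a small multiple of $(\theta-2f_L)/n_b$. This gives a filter $\Psi$ with $\Psi x=x$ and range in $\Sigma_\theta$. Its impulse response obeys $|\psi[t]|\le C(1+|t|/n_b)^{-3}$. Therefore
$$\Big(\sum_k\|\phi_kx-\Psi\phi_kx\|^2\Big)^{1/2}\le\frac{2}{JL}\sum_t|t|\,|\psi[t]|\,\|x\|\le\frac{Cn_b^2}{J}\|x\|.$$
Apply (20) to each $\phi_kx$ and take the $\ell^2$ norm in $k$. We get $\kappa\|x\|\le\|Ax\|+Cn_b^2\|x\|/J$. Taking $J$ to be a large multiple of $n_b^2$ gives $(\kappa/6)$-stability with $L=O(\log n_b)$. ∎

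## 4. NECESSITY OF LOGARITHMIC MEMORY

The obstruction in [8] comes from approximate arithmetic progressions in a set of sampling points. We use additive cubes of missed waveforms instead. Cubes occur in much sparser sets than progressions do, by the argument of Szemerédi's cube lemma [19], and this yields the correct order of memory.

*Proof of Theorem 2.* Normalize $\|A\|=1$ and $J=[0,T)$. Choose $d$ with $(23/24)^{2d}\le f_L\kappa^2/16$, and put $\omega=\kappa2^{-d/2-2}$. Suppose that the memory on $J$ is at most $m=\lceil c\log T\rceil$.

*A waveform missed many times.* Let $L$ be a fixed multiple of $m$, large enough that $L'=L+2m$ satisfies $rL'/L\le(1+r)/2$. Cut $J$ into cells of length $L'$. At most $rT/L$ cells contain $2L$ or more time stamps. So at least $(1-r)T/(2L')-1$ cells contain fewer.

In each of the latter cells, a dimension count gives a unit vector of $\ker A$ supported on the middle $L$ instants. The unit sphere of $\mathbb R^{2L}$ has an $\omega$-net of size at most $(3/\omega)^{2L}$. If $c$ is small and $T$ is large, the pigeonhole principle gives a unit vector $v$ supported in $[0,L')$ and a set $\mathcal D_0\subset L'\mathbb Z\cap[0,T-L']$ such that
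$$\|Av(\cdot-t)\|\le\omega\quad(t\in\mathcal D_0),\qquad\frac{\#\mathcal D_0}{4T}\ge T^{-2^{-d-1}}.$$

*A cube.* We choose $t_1,\dots,t_d$ successively and set $\mathcal D_i=\mathcal D_{i-1}\cap(\mathcal D_{i-1}-t_i)$. We require that the $t_i$ satisfy no nontrivial integer relation with coefficients in $[-2,2]$. This forbids at most $5^d$ values at each step.

The sizes of $\mathcal D_{i-1}\cap(\mathcal D_{i-1}-t)$ sum to $(\#\mathcal D_{i-1})^2$ over fewer than $2T$ values of $t$. If $\#\mathcal D_{i-1}\ge2\cdot5^d$, some allowed $t_i$ therefore gives $\#\mathcal D_i\ge(\#\mathcal D_{i-1})^2/(4T)$. By induction, $\#\mathcal D_i\ge4\sqrt T$ for all $i\le d$ when $T$ is large.

Pick $t_0\in\mathcal D_d$. The $2^d$ points $t_0+\sum_{i\in I}t_i$, for $I\subset\{1,\dots,d\}$, are distinct elements of $\mathcal D_0$. Let $x$ be $2^{-d/2}$ times the sum of the corresponding translates of $v$. Then $\|x\|=1$ and $\|Ax\|\le\kappa/4$.

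*Its spectrum.* We have
$$|X(f)|=|V(f)|\prod_{i=1}^d\sqrt{1+\cos2\pi t_if}.$$
The product has period $1/L'$, and the average of $|V(f+k/L')|^2$ over $0\le k<L'$ equals one. So $\int|X|$ is at most the integral of the product. On $[-1,1]$ we have $\sqrt{1+u}\le1+u/2-u^2/12$. Since the $t_i$ have no short relations,
$$\int_0^1|X|\le\int_0^1\prod_i\Big(1+\tfrac12\cos2\pi t_if-\tfrac1{12}\cos^22\pi t_if\Big)df=(23/24)^d.$$

Let $S=\{|X|>(23/24)^d/f_L\}$. Then $|S|\le f_L$ and $\|x-P_Sx\|^2\le(23/24)^{2d}/f_L\le\kappa^2/16$. Since $|X|^2$ is a trigonometric polynomial of degree less than $T$, the set $S$ consists of at most $T$ intervals. But
$$\|AP_Sx\|\le\kappa/2<\kappa\|P_Sx\|,$$
which contradicts stability. ∎

A sampler of rate at most $r<r'<1$ has, for every $T$, an interval of length $T$ with at most $2r'T$ time stamps. Taking $T=n_b$ proves the second half of Corollary 2.

*Proof of Corollary 1.* Nyquist sampling has rate one and no memory, so the first case follows from Theorem 2 applied to $[-T,T]$. In the second case, Theorem 1 gives every rate in $(2f_L,1)$.

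The lower bound $2f_L$ is the usual dimension count [1–3]. Stability bounds $A$ below on the range of $P_S$ for $S=[0,2f_L)$. The compression of $P_S$ to $[-T,T]$ has trace $(2T+1)|S|$, and the trace of its square differs from this by $O(\log T)$. So $(|S|-o(1))2T$ of its eigenvalues exceed any fixed number below one. If that number is close enough to one, $A$ is injective on the span of the corresponding eigenvectors. This span has real dimension $(|S|-o(1))4T$ and affects at most $(f_s+o(1))4T$ samples. Hence $f_s\ge2f_L$. ∎

## 5. CLOSING REMARKS

The rate $2f_L$ can be approached by a single stable sampler with no assumption on the spectrum beyond its measure and band limit. Logarithmic memory is necessary and sufficient for this, and it is already necessary for any saving over the Nyquist rate.

Three limitations remain. The constants in Section 3.4 deteriorate very quickly as $r$ approaches $\theta$. The sampler treats real and imaginary parts as separate inputs, because Lemma 3 is a comparison of real Gaussian processes. Finally, blind reconstruction here is a nonconvex least-squares problem. Whether the decoding speed of [6] can be combined with stability for arbitrary spectra at the minimum rate is open.
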